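# The number of cuts in the partitioning procedure for polynomial optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** The partitioning procedure of Kleniati, Parpas and Rustem is a Benders decomposition for polynomial optimization problems (POPs) whose multipliers are polynomials in the subproblem variables. We ask how many of its cuts, of any degree and chosen as well as possible, are needed to bound the optimal value within $\varepsilon$. The number needed to exceed a given level turns out to be the chromatic number of a hypergraph, with closed colour classes. Suppose that the minimizer is unique and nondegenerate, and that the subproblem is feasible near it. Then finitely many cuts are exact if one block of the Hessian of the Lagrangian is positive definite, and no finite family is exact if that block has a negative eigenvalue. The second case occurs on an open set of data and, under a rank condition on the equality constraints, requires $\Theta(\log(1/\varepsilon))$ cuts. For degenerate POPs the number of cuts can grow like any iterated logarithm or like an inverse van der Waerden function, and it is undecidable whether it equals two or three.

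**Keywords** Polynomial optimization · Benders decomposition · Sum of squares · Finite convergence · Chromatic number

## 1 Introduction

Sums of squares give convergent lower bounds for the global minimization of polynomials [13,15]. The underlying semidefinite programs grow quickly with the number of variables, which makes decomposition attractive. Consider the polynomial optimization problem (POP)

$$
\begin{aligned}
p^*=\min_{x\in X,\;y\in Y}\ & p(x,y)\\
\text{s.t. }\ & g_i(x,y)\ge 0,\quad i=1,\dots,m,\\
& h_j(x,y)=0,\quad j=1,\dots,r,
\end{aligned}\tag{1}
$$

where $X\subseteq\mathbb R^{n_1}$ and $Y\subseteq\mathbb R^{n_2}$ are compact semialgebraic sets and the feasible set is nonempty. Building on Geoffrion [9] and Wolsey [18], Kleniati, Parpas and Rustem [12] replace (1) by a master problem in $y$ with infinitely many constraints, or *cuts*. The cuts come from Positivstellensatz certificates for the subproblem in $x$. They give a convergence theorem for positive tolerances and leave finite convergence open.

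The multipliers of [12] have an unusual form: they are polynomials of any degree in $x$, but they cannot depend on $y$. In this work we ask what this restriction costs. *How many cuts does the master problem need in order to reach $p^*-\varepsilon$?* We call this number $N(\varepsilon)$. The procedure can terminate with zero tolerance only if $N(0)$ is finite.

Earlier results concern other kinds of certificate. When multipliers may depend on all variables, Nie [14] shows that an exact certificate exists generically under the archimedean condition, although deciding finite convergence is NP-hard [17]. Zhang and Sun [19] bound the iterations of nonconvex decomposition with conjugacy cuts, which for two stages gives the worst-case order $\varepsilon^{-n_2}$. Ahmadi et al. [1] keep the degree of sum-of-squares identities fixed by increasing their number. For linear descriptions of sets of integer points, lower bounds through cliques and colourings are due to Kaibel and Weltge [10] and Averkov et al. [2]. Our colouring formula is in their spirit. We know of no earlier result that determines $N(\varepsilon)$ or says when $N(0)$ is finite.

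**Contribution** Theorem 3 expresses the least number of cuts that exceeds a given level as a chromatic number, for every POP (1).

For POPs with a unique nondegenerate minimizer, near which the subproblem is feasible, Theorem 4 decides finite convergence by the sign of one eigenvalue $\kappa$. Only the nongeneric case $\kappa=0$ is left out. In contrast with [14], finite convergence fails on an open set of data, whatever the degrees. Theorem 5 shows that $N(\varepsilon)=\Theta(\log(1/\varepsilon))$ when $\kappa<0$, under a rank condition that is void if there are no equality constraints.

Without nondegeneracy there is no such simple law. Theorem 6 embeds semialgebraic colouring problems in POPs whose subproblems are trivial. This gives growth rates that are neither powers of $1/\varepsilon$ nor powers of its logarithm, and Theorem 7 shows that $N$ is not computable.

Our lower bounds hold for every run of the procedure. Our upper bounds concern the best choice of cuts, which a semidefinite solver need not return.

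Section 2 recalls the master problem and two tools. Section 3 derives the colouring formula and the convergence results. Section 4 treats examples and degenerate problems, and Sect. 5 concludes.

**Notation** $\Sigma^2\subseteq\mathbb R[x]$ is the cone of sums of squares. We put $g_I=\prod_{i\in I}g_i$ and $\zeta=(x,y)$. The Euclidean norm is $|\cdot|$, and $\log^{(j)}$ is the $j$-fold iterated logarithm.

## 2 The master problem: relevant theory

For $y\in Y$, let $v(y)$ be the optimal value of (1) with $y$ fixed, with $v(y)=+\infty$ if this subproblem is infeasible. Let $V=\{y\in Y\mid v(y)<\infty\}$. For multipliers $\sigma_i(x)$ and $t_j(x)$, put

$$
L_{\sigma,t}(x,y)=p(x,y)-\sum_{i=1}^m\sigma_i(x)g_i(x,y)-\sum_{j=1}^r t_j(x)h_j(x,y).
$$

The master problem [12, Eq. (24)] minimizes $z$ over $y\in Y$ and $z\in\mathbb R$ subject to all *optimality cuts* and all *feasibility cuts*:

$$
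z\ge f^{\rm opt}(y):=\min_{x\in X}\{L_{\sigma,t}(x,y)-\sigma_0(x)\},\tag{2}
$$

$$
0\ge f^{\rm feas}(y):=\min_{x\in X}\Big\{-\sum_{I\subseteq\{1,\dots,m\}}\sigma_I(x)g_I(x,y)-\sum_{j=1}^r t_j(x)h_j(x,y)\Big\}.\tag{3}
$$

Here $\sigma_i,\sigma_I\in\Sigma^2$ and $t_j\in\mathbb R[x]$. The functions in (2) and (3) are continuous, with $f^{\rm opt}\le v$ on $Y$ and $f^{\rm feas}\le0$ on $V$. In the cuts that we construct, $\sigma_0=0$. We always keep the minimum over $X$, whereas the implementation in [12] substitutes a single point for $x$.

A *relaxed master problem* keeps finitely many cuts. Its value is at most $p^*$.

**Definition 1** For $\varepsilon\ge0$, $N(\varepsilon)$ is the least number of cuts (2) and (3) for which the relaxed master problem has value at least $p^*-\varepsilon$. If no finite family achieves this, $N(\varepsilon)=\infty$.

Algorithm 1 of [12] solves the relaxed master problem, solves the subproblem at the resulting $y$, adds one cut, and repeats. It stops when the master value is within $\varepsilon$ of a computed value of $v$. A run that stops has therefore generated at least $N(\varepsilon)$ cuts.

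We shall use two published results.

**Theorem 1** (Projection lemma [8]) *Let $q$ be a quadratic form on a finite-dimensional real space, and let $P,Q$ be linear maps from it to Euclidean spaces. If $q$ is positive definite on $\ker P$ and on $\ker Q$, then $q(\zeta)+(BP\zeta)\cdot Q\zeta$ is positive definite for some matrix $B$.*

The case $P=Q$ gives Finsler's lemma: $q(\zeta)+\rho|Q\zeta|^2$ is positive definite for all large $\rho$.

**Theorem 2** (Extension problem [5]) *For a fixed triangulated 2-sphere, no algorithm decides the following. Given a finite 4-dimensional simplicial complex $\Gamma$, a subcomplex $\Gamma_0$ and a simplicial map from $\Gamma_0$ to the sphere, does the map extend continuously to $\Gamma$?*

## 3 Counting the cuts

### 3.1 Derivation of the conflict hypergraph

A multiplier that depends only on $x$ must serve several values of $y$ at once. The dual objects are therefore points in which $y$ is random and $x$ is not.

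**Definition 2** A *mixed point* on $S\subseteq Y$ is a pair $(x,\mu)$, where $x\in X$ and $\mu$ is a finitely supported probability measure on $S$, such that

$$
\mathbb E_\mu\, g_i(x,y)\ge0\ \text{ for all }i,\qquad \mathbb E_\mu\, h_j(x,y)=0\ \text{ for all }j.
$$

It is *strong* if also $\mathbb E_\mu\, g_I(x,y)\ge0$ for all $I$. Its *cost* is $\mathbb E_\mu\, p(x,y)$. We write $\beta(S)$ for the infimum of the costs of all mixed points on $S$.

By Carathéodory's theorem, $m+r+2$ atoms suffice in the definition of $\beta(S)$. For closed $S$ the infimum is therefore attained when it is finite. Clearly $\beta(\{y\})=v(y)$. Averaging (2) over a mixed point gives

$$
\min_{y\in S}f^{\rm opt}(y)\le\beta(S)\tag{4}
$$

for every optimality cut and every nonempty closed $S$.

**Lemma 1** (One cut) *Let $S\subseteq Y$ be nonempty and closed, and let $\gamma\in\mathbb R$.*

(a) *Some optimality cut has $f^{\rm opt}>\gamma$ on $S$ if and only if $\beta(S)>\gamma$.*

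(b) *Some feasibility cut has $f^{\rm feas}>0$ on $S$ if and only if there is no strong mixed point on $S$.*

*Both statements hold even if (1) is infeasible.*

*Proof* (The passage from pointwise to polynomial multipliers is a standard device; see [4].) Necessity in (a) follows from (4). Suppose that $\beta(S)>\gamma$, and fix $x\in X$. The compact convex set

$$
\operatorname{conv}\{(p(x,y)-\gamma,\ g(x,y),\ h(x,y))\mid y\in S\}
$$

misses the closed convex cone $(-\infty,0]\times\mathbb R^m_+\times\{0\}$. Strict separation gives $\alpha\ge0$, $\sigma\in\mathbb R^m_+$ and $t\in\mathbb R^r$ with

$$
\alpha\,(p(x,y)-\gamma)-\sigma\cdot g(x,y)-t\cdot h(x,y)>0\quad\text{for all }y\in S.
$$

By compactness we may increase $\alpha$ slightly, and then scale so that $\alpha=1$. The same $(\sigma,t)$ works in a neighbourhood of $x$. A partition of unity on $X$ now gives continuous $\sigma(x)\ge0$ and $t(x)$ with $L_{\sigma,t}>\gamma$ on $X\times S$. This inequality persists when $\sqrt{\sigma_i}$ and $t_j$ are replaced by sufficiently close polynomial approximations, which proves (a).

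Part (b) is part (a) with $p=0$, $\gamma=0$ and the inequality constraints $g_I\ge0$. □

The *conflict hypergraph* $\mathcal H_\gamma$ has vertex set $Y$. Its edges are the finite sets $F\subseteq Y$ that have $\beta(F)\le\gamma$ and carry a strong mixed point. The second condition is automatic if $F$ meets $V$. Let $\chi(\gamma)$ be the least number of closed sets that cover $Y$ and contain no edge.

**Theorem 3** (Colouring formula) *For $\gamma<p^*$, the least number of cuts for which the relaxed master problem has value greater than $\gamma$ equals $\chi(\gamma)$. In particular,*

$$
\chi(\gamma)\le N(\varepsilon)\le\chi(p^*-\varepsilon)\qquad\text{for }\varepsilon>0,\ \gamma<p^*-\varepsilon.\tag{5}
$$

*Proof* A closed set $S$ contains an edge exactly when $\beta(S)\le\gamma$ and $S$ carries a strong mixed point, since the union of the two supports is then an edge. By Lemma 1, $S$ contains no edge exactly when it lies in a set $\{f^{\rm opt}>\gamma\}$ or $\{f^{\rm feas}>0\}$.

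By compactness, a finite family of cuts gives a value greater than $\gamma$ exactly when the corresponding open sets cover $Y$. Every finite open cover of $Y$ can be shrunk to a closed cover, so the two numbers agree. □

### 3.2 Finite convergence

**Assumption 1** *The set $X$ is defined by polynomial constraints in $x$, the set $Y$ by polynomial constraints in $y$, and these constraints are listed among the $g_i$ and $h_j$. Problem (1) has a unique global minimizer $\zeta^*=(x^*,y^*)$. At $\zeta^*$ the active gradients are linearly independent, and strict complementarity and the second-order sufficient condition hold.*

**Assumption 2** *The set $V$ contains a neighbourhood of $y^*$ in $Y$.*

Listing the constraints of $X$ and $Y$ is only a convenience, since deleting their terms from an optimality cut cannot weaken it. Assumption 2 is weaker than the hypothesis $V=Y$ of the convergence theorem [12, Theorem 8].

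In the rest of this section we translate so that $\zeta^*=0$ and $p^*=0$. Let $c$ be the vector of active constraints, including all equalities. Let $J=[J_x\ J_y]$ be its Jacobian at $0$, and let $\lambda$ be the Lagrange multiplier. Then

$$
p(\zeta)-\lambda\cdot c(\zeta)=q(\zeta)+O(|\zeta|^3)\tag{6}
$$

for a quadratic form $q$. Assumption 1 says that $J$ is surjective, that the components of $\lambda$ belonging to inequalities are positive, and that $q$ is positive definite on $T=\ker J$. Define

$$
W=\{u\mid(\xi,u)\in T\text{ for some }\xi\},\qquad
\kappa=\min\{q(0,u)\mid u\in W,\ |u|=1\},
$$

with $\kappa=+\infty$ if $W=\{0\}$. Thus $2\kappa$ is the least eigenvalue of the $yy$-block of the Hessian of the Lagrangian, restricted to $W$.

**Theorem 4** (Finite convergence) *Let Assumption 1 hold.*

(a) *If $\kappa>0$, then $N(0)<\infty$. Moreover, there are $\delta>0$, an open neighbourhood $U$ of $y^*$ in $Y$, and $n_2-\dim W+1$ optimality cuts $f^a$ such that*

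$$
f^a(y^*)=p^*\ \text{ for all }a,\qquad \max_a f^a(y)\ge p^*+\delta|y-y^*|^2\ \text{ on }U.
$$

(b) *If $\kappa<0$ and Assumption 2 holds, then $N(0)=\infty$.*

*Proof of (a)* We first find affine multipliers that work near $0$, and then extend them to all of $X$.

*Step 1: the slope of the multipliers.* On $\mathbb R^{n_1}\times W$, the maps $\zeta\mapsto x$ and $J$ have kernels $\{0\}\times W$ and $T$. The form $q$ is positive definite on both. By Theorem 1 there is a matrix $B$ for which

$$
\tilde q(\zeta)=q(\zeta)+(Bx)\cdot J\zeta
$$

is positive definite on $\mathbb R^{n_1}\times W$. Finsler's lemma gives $\rho,\delta>0$ with

$$
\tilde q(\zeta)+\rho\operatorname{dist}(y,W)^2\ge3\delta|\zeta|^2\quad\text{for all }\zeta.\tag{7}
$$

*Step 2: directions outside $W$.* Since $W=\{u\mid J_yu\in\operatorname{range}J_x\}$, we have $W^\perp=J_y^{\rm T}(\ker J_x^{\rm T})$. Put $e=\dim W^\perp$. Choose $\nu^0,\dots,\nu^e\in\ker J_x^{\rm T}$ such that the convex hull of the vectors $J_y^{\rm T}\nu^a$ contains the unit ball of $W^\perp$. The cones

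$$
C_a=\{y\mid \nu^a\cdot J_yy\ge\operatorname{dist}(y,W)\}
$$

then cover $\mathbb R^{n_2}$, and each contains $0$. Put

$$
\tau^a(x)=\lambda-\eta\nu^a-Bx.
$$

Take $\eta>0$ so small that the inequality components of $\tau^a(0)$ are positive and $\eta|\nu^a\cdot(c(\zeta)-J\zeta)|\le\delta|\zeta|^2$ for $|\zeta|\le1$. By (6),

$$
p-\tau^a\cdot c\ \ge\ \tilde q(\zeta)+\eta\,\nu^a\cdot J_yy-\delta|\zeta|^2-O(|\zeta|^3).
$$

For $y\in C_a$ with $|y|\le\eta/\rho$, the linear term is at least $\rho\operatorname{dist}(y,W)^2$. Hence (7) gives, for $\zeta$ near $0$,

$$
p-\tau^a\cdot c\ \ge\ 2\delta|\zeta|^2-O(|\zeta|^3)\qquad(y\in C_a).\tag{8}
$$

*Step 3: global multipliers.* Fix $a$. For an active inequality $g_i$, let $\ell_i$ be the affine function with $\ell_i(0)>0$ and $\ell_i^2=\tau_i^a+O(|x|^2)$. For an inactive one, let $\ell_i=0$. Consider multipliers of the form

$$
\sigma_i=(\ell_i+|x|^2\varphi_i)^2,\qquad t_j=\tau_j^a+|x|^2\psi_j,\tag{9}
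$$

where $\tau^a_j$ is the component belonging to $h_j$, and $\varphi_i,\psi_j$ are continuous on $X$ and bounded by $M$. Then $L_{\sigma,t}-(p-\tau^a\cdot c)=O(|\zeta|^3)$, with a constant that depends on $\varphi,\psi$ only through $M$. By (8) there is $R_M>0$ such that all these multipliers satisfy

$$
L_{\sigma,t}(\zeta)\ge\delta|\zeta|^2\qquad(x\in X,\ y\in C_a,\ |x|\le R_M,\ |y|\le R_M).\tag{10}
$$

Let $(\sigma',t')$ be given by (9) with $\varphi=\psi=0$. Choose $0<R\le R_0$ so that $\ell_i>0$ on $\{|x|\le R\}$ for all active $i$. By uniqueness of the minimizer, $p(x,0)>0$ at every feasible point $(x,0)$ with $|x|\ge R/2$. Apply Lemma 1(a) with $S=\{0\}$ and with $X$ replaced by $X'=X\cap\{|x|\ge R/2\}$. It gives $(\sigma'',t'')$ with $L_{\sigma'',t''}(x,0)>0$ on $X'$. If $X'$ is empty, take $(\sigma'',t'')=0$.

Form a convex combination of the two tuples, with a continuous weight, that equals $(\sigma',t')$ for $|x|\le R/2$ and $(\sigma'',t'')$ for $|x|\ge R$. The resulting $(\sigma,t)$ has $L_{\sigma,t}(x,0)>0$ on $X\setminus\{0\}$. It is of the form (9), because

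$$
\varphi_i=(\sqrt{\sigma_i}-\ell_i)/|x|^2,\qquad \psi_j=(t_j-\tau_j^a)/|x|^2
$$

vanish near $0$ and are continuous elsewhere.

Let $M$ exceed the maximum norms of these functions by one. Replace them by polynomials so close that they are still bounded by $M$ and that $L_{\sigma,t}(x,0)$ stays positive on the compact set $X\cap\{|x|\ge R_M\}$. Now (9) defines an optimality cut $f^a$. For small $y$, the function $L_{\sigma,t}(\cdot,y)$ is bounded below by a positive constant on that compact set. On the rest of $X$, (10) applies. Hence $f^a(y)\ge\delta|y|^2$ for small $y\in C_a$. Also $0\le f^a(0)\le v(0)=0$. Since the cones cover $\mathbb R^{n_2}$, this gives $U$.

*Step 4: the rest of $Y$.* Every $y\in Y\setminus U$ has $\beta(\{y\})=v(y)>0$. By Lemma 1(a), some optimality cut is positive near $y$. Finitely many of these cuts cover the compact set $Y\setminus U$, so $N(0)<\infty$.

*Proof of (b)* We show that $0$ is in conflict with points arbitrarily close to it. Take $(\xi,u)\in T$ with $q(0,u)<0$. Expanding $q$ gives

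$$
\theta\, q(\theta\xi,u)+(1-\theta)\,q(\theta\xi,0)=\theta^2q(\xi,u)+\theta(1-\theta)\,q(0,u).\tag{11}
$$

Fix $\theta\in(0,1)$ so small that this number is negative, and call it $-4\delta$. For any function $f$ of $(x,y)$, write

$$
f^\theta(x,y,y')=\theta f(x,y)+(1-\theta)f(x,y').
$$

Let $b$ be the vector with entry $\eta>0$ for each active inequality and $0$ for each equality, where $\eta$ is so small that $\lambda\cdot b\le\delta$.

The map $(x,y)\mapsto c^\theta(x,y,0)$ has Jacobian $[J_x\ \ \theta J_y]$ at $0$. This matrix is surjective and annihilates $(\theta\xi,u)$. By the implicit function theorem there is a smooth curve with

$$
(x(s),y(s))=s(\theta\xi,u)+O(s^2),\qquad c^\theta(x(s),y(s),0)=s^2b.\tag{12}
$$

For an active constraint of $X$, (12) reads $c_i(x(s))=s^2b_i$. For one of $Y$, it reads $\theta c_i(y(s))=s^2b_i$. Inactive constraints hold by continuity. Thus, for small $s>0$, we have $x(s)\in X$ and $y(s)\in Y$, and $x(s)$ forms a mixed point with the measure that gives mass $\theta$ to $y(s)$ and mass $1-\theta$ to $0$. By (6), (11) and (12), its cost is

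$$
p^\theta(x(s),y(s),0)=(\lambda\cdot b-4\delta)s^2+O(s^3)\le-2\delta s^2.\tag{13}
$$

Suppose that finitely many cuts give the value $0$. For small $s$ the point $y(s)$ lies in $V$, so it satisfies every feasibility cut. Hence one of the optimality cuts has $f^{\rm opt}(y(s))\ge0$ along a sequence $s\downarrow0$. By continuity, $f^{\rm opt}(0)\ge0$. Then (4) gives $\beta(\{0,y(s)\})\ge0$ along that sequence, contradicting (13). □

**Corollary 1** *Let Assumption 1 hold with $V=Y$, and run Algorithm 1 of [12] with $\varepsilon=0$.*

(a) *If $\kappa<0$, it never stops, whichever multipliers are used.*

(b) *Suppose that $\kappa>0$ and that the cuts $f^a$ of Theorem 4(a) are put into the master problem at the start. Suppose also that every generated cut satisfies $f^{\rm opt}(\hat y)=v(\hat y)$ at its iterate $\hat y$, with multipliers uniformly bounded on $X$. Then the algorithm stops after finitely many iterations.*

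*Proof* Part (a) follows from Theorem 4(b). For (b), every master solution $(\hat y,\hat z)$ has $\hat z\le0$. If $\hat y\in U$, then $\delta|\hat y|^2\le\hat z\le0$, so $\hat z=v(\hat y)=0$ and the algorithm stops.

On $Y\setminus U$ the function $v$ has a positive lower bound, and the generated cuts share a Lipschitz constant. A cut generated there is thus positive on a ball of fixed radius around its iterate, which all later iterates avoid. Since $Y$ is compact, this happens only finitely often. □

*Remark 1* The cases left out by Assumption 1 and by $\kappa\ne0$ are exceptional. The local conditions of Assumption 1 hold after almost every linear perturbation of $p$ and constant perturbation of the constraints [16]. Uniqueness holds for almost every linear perturbation, because $p^*$ is concave in the linear coefficients and so is differentiable almost everywhere. Finally, adding $\eta|\zeta-\zeta^*|^2$ to $p$, with $\eta>0$, preserves Assumption 1 and raises $\kappa$ by $\eta$. For fixed degrees with $\deg p\ge2$, the data with $\kappa=0$ therefore form a semialgebraic set without interior, which has measure zero.

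*Remark 2* The criterion also points to a remedy, namely the classical augmentation of the objective. Suppose that all constraints other than those of $X$ and $Y$ are equalities, as slack variables can arrange. Replacing $p$ by $p+\rho\sum_jh_j^2$ preserves $v$ and Assumption 1, and adds $\rho|\nabla_yh(0)u|^2$ to $q(0,u)$. If $u\in W$ and $\nabla_yh(0)u=0$, then $(0,u)\in T$. By Finsler's lemma, $\kappa>0$ for large $\rho$.

### 3.3 Rate of convergence

**Theorem 5** (Logarithmic law) *Under Assumption 1, $N(\varepsilon)=O(\log(1/\varepsilon))$ as $\varepsilon\downarrow0$. Suppose in addition that Assumption 2 holds, that $\kappa<0$, and that the gradients $\nabla_xh_j(\zeta^*)$ of the equalities other than those defining $Y$ are linearly independent. Then $N(\varepsilon)=\Theta(\log(1/\varepsilon))$.*

*Proof* *Upper bound.* (The count is related to the analysis of second-order bounds in the cluster problem [6].) Let $\Delta=\sum_i\max(-g_i,0)+\sum_j|h_j|$. We claim that, for some $\rho,\delta_0>0$,

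$$
p(\zeta)+\rho\Delta(\zeta)\ge\delta_0|\zeta|^2\quad\text{on }X\times\operatorname{conv}Y.\tag{14}
$$

By strict complementarity, $\lambda\cdot c+\rho\Delta\ge\delta_1|c|$ for some $\delta_1>0$ and all large $\rho$. Choose $\rho_1$ such that $q(\zeta)+\rho_1|J\zeta|^2$ is positive definite. Near $0$,

$$
\delta_1|c|\ge\rho_1|c|^2=\rho_1|J\zeta|^2+O(|\zeta|^3).
$$

With (6), this proves (14) in an open ball around $0$. On the compact remainder, $p>0$ wherever $\Delta=0$. Increasing $\rho$ and decreasing $\delta_0$ proves the claim.

Let $(x,\mu)$ be a mixed point on $S$, and let $\bar y=\mathbb E_\mu y$. Taylor expansion about $\bar y$ gives $\mathbb E_\mu f(x,y)=f(x,\bar y)+O(\operatorname{diam}(S)^2)$ for $f=p,g_i,h_j$, uniformly in $x$ and $\mu$. In particular, $\Delta(x,\bar y)=O(\operatorname{diam}(S)^2)$. By (14), there is a constant $C$ with

$$
\beta(S)\ge\delta_0\operatorname{dist}(0,\operatorname{conv}S)^2-C\operatorname{diam}(S)^2.\tag{15}
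$$

Fix a small $\omega>0$. By (15), the set $Y\cap\{|y|\le\omega\sqrt\varepsilon\}$ has $\beta>-\varepsilon$. A shell $\{R\le|y|\le2R\}$ is covered by closed balls of radius $\omega R$ centred in the shell, and their number does not depend on $R$. By (15), each meets $Y$ in a set with $\beta>0$. The rest of $Y$ is covered by $O(\log(1/\varepsilon))$ shells, so (5) gives the bound.

*Lower bound.* We keep the notation of the proof of Theorem 4(b) and move the atom at $0$ along the curve. Let $0<s'\le\omega s$, where $\omega\in(0,1)$ will be fixed below. The implied constants do not depend on $\omega$, $s$ or $s'$. Put $\tilde x=x(s)+(1-\theta)s'\xi$.

The map $c(\zeta)-J\zeta$ has derivative $O(|\zeta|)$, and $J_x\xi+J_yu=0$. Hence (12) gives

$$
c^\theta(\tilde x,y(s),y(s'))=s^2b+(1-\theta)\big(s'J_x\xi+J_yy(s')\big)+O(ss')=s^2b+O(\omega s^2).
$$

The equalities defining $Y$ hold at both $y(s)$ and $y(s')$. For the other equalities, the rank condition and the implicit function theorem give a point $\hat x=\tilde x+O(\omega s^2)$ with $h^\theta(\hat x,y(s),y(s'))=0$.

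At $\hat x$, the averaged active inequalities are at least $(\eta-O(\omega))s^2$. Since $p-\lambda\cdot c$ has gradient $O(|\zeta|)$, the averaged objective differs from (13) by $O(\omega s^2)$. For sufficiently small fixed $\omega$ and $s_0$, we thus have $\hat x\in X$ and obtain a mixed point showing that

$$
\beta(\{y(s),y(s')\})\le-\delta s^2\qquad(0<s\le s_0,\ 0<s'\le\omega s).
$$

We may assume that $y(s)\in V$ for $0<s\le s_0$. The points $y(\omega^is_0)$ with $i\ge0$ and $\delta\omega^{2i}s_0^2>\varepsilon$ are then pairwise joined by edges of $\mathcal H_\gamma$ for some $\gamma<-\varepsilon$. There are $\Omega(\log(1/\varepsilon))$ of them, and (5) completes the proof. □

## 4 Examples and degenerate problems

*Example 1* Let $X=[-2,2]$ and $Y=[-1,1]$, and impose $x-y=0$. The objectives $y^2$ and $2x^2-y^2$ both give $v(y)=y^2$, and both satisfy Assumptions 1 and 2. For the first, $\kappa=1$ and one cut is exact. For the second, $\kappa=-1$ and $N(0)=\infty$, although

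$$
2x^2-y^2=x^2+(x+y)(x-y)
$$

is an exact certificate whose multiplier depends on $y$. The assumptions and the sign of $\kappa$ persist under small perturbations of the objective and the equality constraint. Both cases of Theorem 4 therefore occur on open sets of data.

For the second objective we can find the constant in Theorem 5. A mixed point has $x=\mathbb Ey$ and cost $2(\mathbb Ey)^2-\mathbb Ey^2$. On $[s,Rs]$ with $s>0$, the Kantorovich inequality says that the largest value of $\mathbb Ey^2/(\mathbb Ey)^2$ is $(1+R)^2/(4R)$, attained by a measure on the endpoints. This value equals $2$ at $R=3+2\sqrt2$.

For smaller $R>1$, the intervals $\pm[s,Rs]$ have $\beta>0$, and $[-\sqrt\varepsilon/2,\sqrt\varepsilon/2]$ has $\beta>-\varepsilon$. For larger $R$, any two points $y,y'$ among the $\pm R^{-i}$ have $\beta(\{y,y'\})\le-\delta_R\min(|y|,|y'|)^2$ with $\delta_R>0$; if their signs differ, use the measure with mean zero. By (5),

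$$
N(\varepsilon)=(1+o(1))\,\frac{\log(1/\varepsilon)}{\log(3+2\sqrt2)}.
$$

We now drop Assumption 1. The next result reverses Theorem 3: it starts from a weighted hypergraph and builds a POP.

**Theorem 6** (Realization) *Let $Y\subseteq\mathbb R^{n_2}$ and $X\subseteq Y^d$ be nonempty compact semialgebraic sets, where $X$ contains the diagonal. Write $x=(a_1,\dots,a_d)$, and let $w(x)$ be a polynomial that vanishes on the diagonal. Consider the POP*

$$
\min_{x\in X,\;y\in Y}\ -w(x)\quad\text{s.t.}\quad y^\alpha-\frac1d\sum_{i=1}^da_i^\alpha=0\ \ \text{for all monomials }y^\alpha\text{ of degree }1,\dots,2d.\tag{16}
$$

*Then $V=Y$ and $v\equiv0$, and every nonempty closed $S\subseteq Y$ satisfies*

$$
\beta(S)=-\max\{w(x)\mid x\in X\cap S^d\}.
$$

*Proof* Let $\mu_x$ be the average of the point masses at $a_1,\dots,a_d$. The pair $(x,\mu)$ is a mixed point exactly when $\mu$ and $\mu_x$ agree on all polynomials of degree at most $2d$. Testing with $\prod_i|y-a_i|^2$ shows that $\mu$ is supported on the $a_i$. Testing with $\prod_{j:\,a_j\ne a_i}|y-a_j|^2$ then shows that $\mu=\mu_x$. This gives the formula for $\beta$. For $S=\{y\}$, the only tuple is $(y,\dots,y)$. □

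Call $w(x)$ the *weight* of the tuple $x\in X$. Two facts about (16) follow.

- **(U)** If $\varepsilon>0$ and $k$ closed sets cover $Y$, none containing a tuple of weight at least $\varepsilon$, then $N(\varepsilon)\le k$. This is (5).
- **(L)** If $\varepsilon\ge0$ and $N(\varepsilon)\le k$, then $k$ closed sets cover $Y$, none containing a tuple of weight greater than $\varepsilon$. Indeed, the sets $\{f^{\rm opt}\ge-\varepsilon\}$ cover $V=Y$, and (4) applies.

Let $A(n)$ be the least number of colours for $\{1,\dots,n\}$ that avoids monochromatic nonconstant three-term arithmetic progressions. Covering by translates of Behrend's set [3], and the theorem of Kelley and Meka [11], give positive constants $c_1,c_2$ with

$$
\exp\big(c_1(\log n)^{1/12}\big)\le A(n)\le\exp\big(c_2\sqrt{\log n}\big)\quad\text{for large }n.
$$

**Corollary 2** (Van der Waerden growth) *In (16), take $Y=[0,1]$, $X=\{x\in Y^3\mid a_1+a_3=2a_2\}$ and $w=(a_2-a_1)^2$. For $0<\varepsilon<1$ and $n=\lceil\varepsilon^{-1/2}\rceil$,*

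$$
A(n)\le N(\varepsilon)\le3A(n).
$$

*Thus $N(\varepsilon)$ grows faster than every power of $\log(1/\varepsilon)$ and more slowly than every positive power of $1/\varepsilon$.*

*Proof* The $n$ points $i/(n-1)$, $i=0,\dots,n-1$, have spacing greater than $\sqrt\varepsilon$. So (L) gives the lower bound.

For the upper bound, colour the interval $[(i-1)/n,i/n]$ by the pair consisting of $i\bmod3$ and the colour of $i$ in an optimal colouring. Suppose that a progression has its terms in intervals $i_1,i_2,i_3$ of one colour. Then $i_1+i_3-2i_2$ lies in $[-2,2]$ and is divisible by $3$, so it is zero. Hence $i_1=i_2=i_3$, and the weight is at most $1/(2n)^2<\varepsilon$. Now apply (U). □

This rate requires multipliers of growing degree. For a fixed degree, the sets $\{f^{\rm opt}\ge-\varepsilon\}$ belong to one semialgebraic family, so they have boundedly many components. By (4), each component has length at most $2\sqrt\varepsilon$. Thus $\Omega(\varepsilon^{-1/2})$ cuts of that degree are needed.

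The *shift graph* $G_j(n)$ has as vertices the strictly increasing $(j+1)$-tuples from $\{1,\dots,n\}$, with $(i_0,\dots,i_j)$ adjacent to $(i_1,\dots,i_{j+1})$. For fixed $j\ge1$ its chromatic number is $\Theta(\log^{(j)}n)$ [7].

**Corollary 3** (Iterated logarithms) *For every $j\ge1$ there is a POP with $N(\varepsilon)=\Theta(\log^{(j)}(1/\varepsilon))$.*

*Proof* Take $Y=[0,1]^{j+1}$ and $d=2$. Let $X$ consist of the diagonal and the pairs

$$
\big((s_0,\dots,s_j),\,(s_1,\dots,s_{j+1})\big),\qquad0\le s_0\le\dots\le s_{j+1}\le1.
$$

Let $w$ be the product of the squared coordinates of $a_2-a_1$. A grid in $[0,1]$ with $n=\lceil\varepsilon^{-1/(2j+2)}\rceil$ points and spacing $1/(n-1)$ yields a copy of $G_j(n)$ whose edges have weight greater than $\varepsilon$. So (L) gives the lower bound.

For the upper bound, put $\delta=\sqrt\varepsilon/(j+2)$. For each residue $\rho$ modulo $j+2$, obtain $D_\rho$ from $[0,1]$ by deleting the open intervals $(l\delta,(l+1)\delta)$ with $l\equiv\rho$. The components of $D_\rho$ are shorter than $\sqrt\varepsilon$, and there are at most $n'=O(\varepsilon^{-1/2})$ of them. Number them from left to right. Each real number is deleted for at most one $\rho$, so the $j+2$ closed sets $D_\rho^{\,j+1}$ cover $Y$.

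Each of these sets is a disjoint union of closed boxes indexed by tuples of components. Use a separate palette for each $\rho$. Colour the boxes with strictly increasing index by an optimal colouring of $G_j(n')$, and give the other boxes any colour of the palette. A pair of weight at least $\varepsilon$ has all gaps $s_{i+1}-s_i\ge\sqrt\varepsilon$. If both of its points lie in $D_\rho^{\,j+1}$, their boxes are therefore adjacent in $G_j(n')$ and have different colours. Now apply (U). □

Whether one cut can exceed a given level is decidable for rational data, by Lemma 1 and quantifier elimination. For two cuts this fails.

**Theorem 7** (Undecidability) *There is a computable family of POPs (16) with rational data, $n_2=10$ and $d=4$, with the following properties. In each of them, $N(\varepsilon)$ is constant on $0\le\varepsilon<1$ and equals $2$ or $3$. No algorithm decides which.*

*Proof* Take an instance of Theorem 2. By a fixed rational piecewise linear homeomorphism, identify the sphere with

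$$
\Omega=\Big\{t\in\mathbb R^4_+\ \Big|\ \sum_it_i=1,\ \min_it_i=0\Big\},
$$

and write the given map as $F=(F_1,\dots,F_4):\Gamma_0\to\Omega$. Embed $\Gamma$ in $\mathbb R^9$ by placing its vertices at integer points of the moment curve. Put

$$
Y=\{o\}\cup\big(\Gamma\times\{1,2,3,4\}\big)\subseteq\mathbb R^{10},
$$

where $o$ is the origin. Let $X_0$ be the compact set of the following tuples:

1. $\big((u,1),(u,2),(u,3),(u,4)\big)$ for $u\in\Gamma$;
2. $\big(o,(u,i),(u,i),(u,i)\big)$ for $u\in\Gamma_0$ and $i$ with $F_i(u)=0$.

Let $X$ be the union of $X_0$ and the diagonal, and let $w=|a_1-a_2|^2$. Then $w\ge1$ on $X_0$. Call a closed subset of $Y$ *free* if it contains no tuple of $X_0$, and let $k$ be the least number of free sets that cover $Y$. The set $Y$ is not free, whereas $\{o\}$, $\Gamma\times\{1\}$ and $\Gamma\times\{2,3,4\}$ are. So $k\in\{2,3\}$.

We first show that $N(\varepsilon)=k$ for $0\le\varepsilon<1$. By (L), $N(\varepsilon)\ge k$. Conversely, let $S$ be free. By the proof of Theorem 6, no mixed point on $S$ has $x\in X_0$. Lemma 1(a), applied with $X_0$ in place of $X$ and with the objective $-1$, gives polynomials $t'$ such that $-1-t'\cdot h>0$ on $X_0\times S$. For the multipliers $t=wt'$, the Lagrangian of (16) is $w\,(-1-t'\cdot h)$, which is nonnegative on $X\times S$. Hence $N(0)\le k$.

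It remains to show that $k=2$ exactly when $F$ extends to $\Gamma$. If $F$ extends, put

$$
S_1=\{(u,i)\mid F_i(u)\le1/8\},\qquad S_2=\{o\}\cup\{(u,i)\mid F_i(u)\ge1/8\}.
$$

These closed sets cover $Y$. Neither contains a tuple of the first kind, since $\max_iF_i\ge1/4$ and $\min_iF_i=0$. Neither contains one of the second kind, since $o\notin S_1$ and $F_i(u)=0$ implies $(u,i)\notin S_2$.

Conversely, let $S_1,S_2$ be free sets that cover $Y$, numbered so that $o\in S_2$. The open sets

$$
U_i=\{u\in\Gamma\mid(u,i)\notin S_1\},\qquad i=1,\dots,4,
$$

cover $\Gamma$ because $S_1$ is free. They have no common point because $S_2$ is free. A subordinate partition of unity is therefore a map $\varphi:\Gamma\to\Omega$.

If $u\in\Gamma_0$ and $F_i(u)=0$, then $(u,i)\notin S_2$, because $S_2$ is free and contains $o$. Hence $(u,i)\in S_1$ and $\varphi_i(u)=0$. The segment from $F(u)$ to $\varphi(u)$ thus lies in $\Omega$, so $F$ is homotopic to $\varphi|_{\Gamma_0}$. By the homotopy extension property, $F$ extends to $\Gamma$. Theorem 2 completes the proof. □

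It follows that no computable function of the data bounds the degrees needed for a smallest exact family of cuts. With such a bound, quantifier elimination would decide whether $N(0)=2$.

## 5 Conclusions and future plans

Multipliers that depend only on the subproblem variables cannot exclude points in which the master variables are randomized. As a result, counting the cuts of the partitioning procedure is a colouring problem. At a unique nondegenerate minimizer with a locally feasible subproblem, positive curvature in the $yy$-block on $W$ gives an exact finite master problem. Negative curvature there rules one out, and under the rank condition of Theorem 5 it costs a logarithmic number of cuts. For general POPs the count includes problems of Ramsey theory and cannot be computed.

Two questions remain open. The first is the growth of $N(\varepsilon)$ for generic problems when Assumption 2 or the rank condition fails. There the products $g_I$ in the feasibility cuts may matter. The second is whether a practical rule for choosing multipliers attains the bounds of Theorems 4 and 5 without prior knowledge of the minimizer.
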